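\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\intv}{\mathcal I}
\newcommand{\diff}{\mathrm d}
\newcommand{\ddt}{\tfrac{\diff}{\diff t}}
\newcommand{\lag}{\mathfrak l}
\newcommand{\B}{\mathfrak B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
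\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{From chain bases to data-driven image representations:\\
a short proof for minimal continuous-time LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reis, Schmitz, and Worthmann compute an image representation of a controllable and observable continuous-time linear system from the Gramian of one noise-free trajectory and its derivatives. They assume that the jet length $L$ exceeds the lag and that the input is persistently exciting of order $L+n$, where $n$ is the state dimension. Under the same assumptions, we give a short, self-contained proof of their theorem. One induction shows that the coefficient vectors of the polynomial matrix produced by the staircase algorithm are linearly independent. A dimension count turns them into coordinates for state and input in which the system consists of integrator chains. In these coordinates we read off the image representation, in $L^2$ and in every Sobolev space of positive integer order, and we identify the column degrees as the controllability indices. The proof uses no theory of singular pencils or minimal bases and no approximation argument. The Kronecker structure of the data pencil follows as a corollary.
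\end{abstract}

\noindent\textbf{Key words.} data-driven systems, image representation, staircase algorithm, controllability indices, flat output

\smallskip
\noindent\textbf{MSC codes.} 93B05, 93B10, 15A22

\section{Introduction}

A single sufficiently rich experiment can replace the model of a controllable linear time-invariant (LTI) system. In discrete time, this is the content of the fundamental lemma of Willems et al.~\cite{WRMD}. In continuous time, derivatives can take the place of time shifts. An excitation condition of this type is studied in~\cite{RCW}, and~\cite{LMR} generates trajectories from shifted input--output data and their derivatives. In~\cite{SFRW}, the data enter through a Gramian, and trajectories are parameterized by the solutions of a differential-algebraic equation (DAE). A derivative-free description by Hankel integral operators is given in~\cite{EZW}.

The DAE of~\cite{SFRW} can be traded for an image representation, whose parameter is unconstrained. For a single output, this is done in~\cite{OSWF} by a unimodular embedding. The general case is due to Reis, Schmitz, and Worthmann~\cite{RSW}. They apply the staircase reduction of~\cite{VD} to the pencil of the DAE and obtain a polynomial matrix $M$ by back substitution. Their main result~\cite[Thm.~4.1 and Cor.~4.2]{RSW} concerns minimal systems and exact, persistently exciting data. It says that $M$ represents the behavior, has full column rank at every complex point, and has the controllability indices as column degrees. The proof starts from the Kronecker structure of the pencil and draws on the theory of minimal bases~\cite{Forney,NVD}. It then combines the fundamental lemma with a unimodular completion, two regularity arguments, and approximation by smooth trajectories.

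In this paper, we prove the same result, for the same matrix $M$ and under the same hypotheses (Assumption~\ref{ass}), by elementary linear algebra. We follow the \emph{coefficient vectors} of the computed kernel matrix. First, we show that each staircase step preserves the property that these vectors form a basis (Proposition~\ref{prop:chain}). Second, a dimension count converts this basis into a basis of the space of states and inputs (Lemma~\ref{lem:coordinates}). Third, we write the state equation in the new basis, where it says that each coordinate in a chain is the derivative of the previous one. This gives the theorem (Theorem~\ref{thm:main}) at once for all nonnegative integer Sobolev orders. Every step is proved here, including the rank condition on the data.

Several ingredients are known. The algorithm, the factorization of the pencil, and the form of its kernel vectors are taken from~\cite{RSW}. For one output, the factorization and the rank test of Section~\ref{sec:pencil} already appear in the proof of~\cite[Cor.~5]{OSWF}. Linear independence of the coefficients of a kernel vector of least degree is a classical step towards the Kronecker form~\cite[Ch.~XII]{Gantmacher}. The coordinates we arrive at are those of Brunovsk\'y~\cite{Brunovsky}; see~\cite{Kalman} for their relation to Kronecker's theory. Our contribution is to use this independence as the invariant of the staircase recursion, so that the algorithm itself supplies the coordinates and neither normal form theorem is needed.

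Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:pencil} factorizes the data pencil. Section~\ref{sec:staircase} contains the induction and the main theorem. In Section~\ref{sec:comparison} we compare the two proofs and give an example.

\paragraph{Notation.}
We mostly follow~\cite{RSW}. Vertical stacking is denoted by $\col$, and $H^k(\intv,\R^d)$ is the Sobolev space of order $k$, with $H^0=L^2$. Jets are written as $\Lambda_k(f):=\col(f,\dot f,\dots,f^{(k-1)})$ and $\Lambda_{k,j}(f,g):=\col(\Lambda_k(f),\Lambda_j(g))$. All derivatives are distributional. Two pencils are \emph{strictly equivalent} if they differ by constant invertible left and right factors. Matrices may have no rows or no columns.

\section{Data Gramian and problem statement}
\label{sec:setting}

Let $\intv$ be a bounded open interval, and let
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx+Du
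\end{equation}
be a real system with $n$ states, $m$ inputs, and $p$ outputs. Its \emph{behavior} $\B$ consists of all $(y,u)\in L^2(\intv,\R^p)\times L^2(\intv,\R^m)$ that satisfy~\eqref{eq:sys} a.e.\ with some $x\in H^1(\intv,\R^n)$. If $u$ is of class $H^\sigma$, repeated use of~\eqref{eq:sys} shows that $x$ is of class $H^{\sigma+1}$ and $y$ of class $H^\sigma$. For $1\le k\le\sigma+1$, differentiation gives
\begin{equation}
\label{eq:jet}
\Lambda_{k,k}(y,u)=\calS_k\Lambda_{1,k}(x,u),\qquad
\calS_k:=\begin{bmatrix}\calO_k&\calT_k\\0&I_{km}\end{bmatrix},
\end{equation}
where $\calO_k:=\col(C,CA,\dots,CA^{k-1})$ and $\calT_k$ is the block lower triangular Toeplitz matrix with first block column $\col(D,CB,\dots,CA^{k-2}B)$.

For observable $(A,C)$, the \emph{lag} $\lag(\B)$ is the least $k\ge1$ with $\rank\calO_k=n$. Thus $\calS_k$ has full column rank for $k\ge\lag(\B)$. For controllable $(A,B)$, put $\calV_0:=\{0\}$ and $\calV_i:=\im[\,B\ \ AB\ \cdots\ A^{i-1}B\,]$. The \emph{controllability indices} $\nu_1,\dots,\nu_m\ge0$ are defined, up to order, by
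\begin{equation}
\label{eq:indices}
\#\{j:\nu_j\ge i\}=\dim\calV_i-\dim\calV_{i-1},\qquad i\ge1.
\end{equation}

\begin{definition}[Persistency of excitation~\cite{SFRW}]
An input $u\in H^{k-1}(\intv,\R^m)$ is \emph{persistently exciting of order $k$} if $\int_\intv\Lambda_k(u)\Lambda_k(u)^\top\diff t$ is positive definite. Equivalently, $\pi(\ddt)u\ne0$ for every nonzero $\pi\in\R[s]^{1\times m}$ of degree less than $k$.
\end{definition}

\begin{assumption}
\label{ass}
System~\eqref{eq:sys} is controllable and observable, $L\ge\lag(\B)+1$, and $(y,u)\in\B$ is a trajectory whose input is persistently exciting of order $L+n$.
\end{assumption}

\paragraph{The data pencil.}
The Gramian of this trajectory and its block rows are
\[
\Gamma:=\int_\intv\Lambda_{L,L}(y,u)\Lambda_{L,L}(y,u)^\top\diff t
=\col\bigl(\Gamma_{y^{(0)}},\dots,\Gamma_{y^{(L-1)}},\Gamma_{u^{(0)}},\dots,\Gamma_{u^{(L-1)}}\bigr).
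\]
From them we form $G:=\col(\Gamma_{y^{(0)}},\Gamma_{u^{(0)}})$ and the \emph{data pencil} $s\calE-\calF$, where
\begin{equation}
\label{eq:EF}
\begin{aligned}
\calE&:=\col\bigl(\Gamma_{y^{(0)}},\dots,\Gamma_{y^{(L-2)}},\Gamma_{u^{(0)}},\dots,\Gamma_{u^{(L-2)}}\bigr),\\
\calF&:=\col\bigl(\Gamma_{y^{(1)}},\dots,\Gamma_{y^{(L-1)}},\Gamma_{u^{(1)}},\dots,\Gamma_{u^{(L-1)}}\bigr).
\end{aligned}
\end{equation}
Let the columns of $Z_1$ and $Y_1$ be orthonormal bases of $(\ker\col(\calE,\calF))^\perp$ and $\im[\,\calE\ \ \calF\,]$, respectively. The \emph{deflated pencil} is
\begin{equation}
\label{eq:deflated}
sE_1-F_1:=Y_1^\top(s\calE-\calF)Z_1 .
\end{equation}

\paragraph{Problem statement.}
In~\cite{RSW}, a polynomial kernel matrix $N_1$ of~\eqref{eq:deflated} is computed by the staircase procedure that we restate as Algorithm~1 below. The image matrix is then defined by
\begin{equation}
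\label{eq:M}
N(s):=Z_1N_1(s),\qquad M(s):=GN(s).
\end{equation}
We want to show that, in exact arithmetic, $\B$ is the image of $M(\ddt)$, that the latent variable is unique, and that $M$ has column degrees $\nu_1,\dots,\nu_m$.

\section{Factorization of the data pencil}
\label{sec:pencil}

We begin by relating the data to the state equation. The \emph{augmented controllability pencil} $\calP_L(s)=sE_0-F_0$ of~\cite{RSW} has size $(n+(L-1)m)\times(n+Lm)$ and acts by
\begin{equation}
\label{eq:PL}
\calP_L(s)\col(x_0,u_0,\dots,u_{L-1})
=\col\bigl(sx_0-Ax_0-Bu_0,\ su_0-u_1,\ \dots,\ su_{L-2}-u_{L-1}\bigr).
\end{equation}
In particular, $E_0=[\,I\ \ 0\,]$. The rank condition behind the next lemma is~\cite[Prop.~21]{SFRW}. We prove it by the familiar device of eliminating the state with the characteristic polynomial.

\begin{lemma}
\label{lem:factor}
Under Assumption~\ref{ass}, there is a matrix $H$ of full row rank $n+Lm$ such that
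\begin{equation}
\label{eq:factor}
\Gamma=\calS_LH,\qquad G=\calS_1[\,I_{n+m}\ \ 0\,]H,\qquad s\calE-\calF=\calS_{L-1}\calP_L(s)H.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ be the state of the data trajectory, and set
\[
\xi:=\Lambda_{1,L}(x,u),\qquad H:=\int_\intv\xi\,\Lambda_{L,L}(y,u)^\top\diff t .
\]
By~\eqref{eq:jet} and $\ddt E_0\xi=F_0\xi$, the functions $\Lambda_{L,L}(y,u)$, $\col(y,u)$, $\Lambda_{L-1,L-1}(y,u)$, and $\ddt\Lambda_{L-1,L-1}(y,u)$ equal $\calS_L\xi$, $\calS_1[\,I\ \ 0\,]\xi$, $\calS_{L-1}E_0\xi$, and $\calS_{L-1}F_0\xi$, respectively. Integrating them against $\Lambda_{L,L}(y,u)^\top$ gives~\eqref{eq:factor}.

Since $H=(\int_\intv\xi\xi^\top\diff t)\,\calS_L^\top$ and $\calS_L$ has full column rank, it remains to show that the components of $\xi$ are linearly independent. Let $ax+b(\ddt)u=0$ with $a\in\R^{1\times n}$ and $b\in\R[s]^{1\times m}$, $\deg b<L$. Put $\chi(s):=\det(sI-A)$. The matrix $\Phi(s):=\chi(s)(sI-A)^{-1}$ is polynomial of degree less than $n$, and the state equation gives $\chi(\ddt)x=\Phi(\ddt)Bu$. Hence $(a\Phi B+\chi b)(\ddt)u=0$. This polynomial row has degree less than $L+n$, so it vanishes by persistency of excitation. Dividing by $\chi$ and expanding at infinity, we get $b(s)+\sum_{k\ge0}aA^kB\,s^{-k-1}=0$. Thus $b=0$, and $a=0$ by controllability.
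\end{proof}

We call a real pencil $sE-F$ \emph{controllable} if $E$ and all $\lambda E-F$, $\lambda\in\C$, have full row rank.

\begin{lemma}
\label{lem:deflated}
Under Assumption~\ref{ass}, the matrices $Y_1^\top\calS_{L-1}$ and $HZ_1$ are invertible, and
\begin{equation}
\label{eq:equiv}
sE_1-F_1=(Y_1^\top\calS_{L-1})\,\calP_L(s)\,(HZ_1)
\end{equation}
is controllable.
\end{lemma}

\begin{proof}
As $L\ge2$, the matrices $\col(\calE,\calF)$ and $\Gamma$ have the same set of rows. So $\ker\col(\calE,\calF)=\ker\Gamma=\ker H$, and $HZ_1$ is invertible. Since $E_0H$ is surjective, \eqref{eq:factor} gives $\im[\,\calE\ \ \calF\,]=\im\calS_{L-1}$. As $\calS_{L-1}$ has full column rank, $Y_1^\top\calS_{L-1}$ is invertible.

Equation~\eqref{eq:equiv} follows from~\eqref{eq:factor}, so it suffices to show that $\calP_L(\lambda)$ has full row rank. Let $[\,a\ \ c_0\ \cdots\ c_{L-2}\,]\calP_L(\lambda)=0$. Reading the block columns from right to left gives $c_{L-2}=\dots=c_0=0$, $aB=0$, and $aA=\lambda a$. Hence $aA^kB=0$ for all $k$, and $a=0$.
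\end{proof}

\section{Chain bases and image representation}
\label{sec:staircase}

Consider a polynomial matrix with nonzero columns $\sum_{k=0}^{\varepsilon_j}v_{jk}s^k$, where $\varepsilon_j$ is the degree of column $j$. Its \emph{coefficient vectors} are the family of all $v_{jk}$ with $0\le k\le\varepsilon_j$. The following property is all that we need to know about the staircase algorithm.

\begin{definition}
A \emph{chain basis} of a pencil $sE-F\in\R[s]^{r\times q}$ is a matrix $V\in\R[s]^{q\times(q-r)}$ with nonzero columns such that $(sE-F)V(s)=0$ and the coefficient vectors of $V$ form a basis of $\R^q$.
\end{definition}

\subsection{The staircase as a recursion}

We state reduction and back substitution together.

\paragraph{Algorithm 1: Staircase reduction with back substitution.}
Given $sE-F\in\R[s]^{r\times q}$:
\begin{enumerate}
\item If $r=0$, return $I_q$.
\item Choose an orthogonal $Z=[\,Z^0\ \ Z^1\,]$ with $\im Z^0=\ker E$, and an orthogonal $Y$ such that $Y^\top FZ^0=\col(F_{11},0)$ with $F_{11}$ of full row rank. Write
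\begin{equation}
\label{eq:step}
Y^\top(sE-F)Z=\begin{bmatrix}-F_{11}&sE_{12}-F_{12}\\0&sE'-F'\end{bmatrix}.
\end{equation}
\item Apply the algorithm to $sE'-F'$, and call the result $V'$.
\item Choose a right inverse $R$ of $F_{11}$ and a matrix $K$ whose columns are a basis of $\ker F_{11}$. Return
\begin{equation}
\label{eq:back}
V(s):=Z\begin{bmatrix}K&R\,(sE_{12}-F_{12})V'(s)\\0&V'(s)\end{bmatrix}.
\end{equation}
\end{enumerate}

From now on, $N_1$ is the output for the deflated pencil, with arbitrary choices in steps 2 and~4, and $N$ and $M$ are given by~\eqref{eq:M}.

\begin{remark}
This is the construction of~\cite[Algorithms 1 and 2]{RSW}. The $i$th call performs the step~\cite[(4.3)]{RSW}. If $Q_i=Z\diag(I,Q_{i+1})$ accumulates the column transformations from that call on, then the $i$th block row of the final staircase is $[\,0\ \ {-F_{11}}\ \ (sE_{12}-F_{12})Q_{i+1}\,]$. Hence~\eqref{eq:back} is the back substitution~\cite[(4.4)]{RSW}, multiplied by $Q_i$, with $R$ and $K$ in the roles of $G_i$ and $K_i$. So~\eqref{eq:M} agrees with~\cite[(4.5) and (4.7)]{RSW}.
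\end{remark}

\begin{proposition}
\label{prop:chain}
For every controllable pencil, Algorithm~1 terminates and returns a chain basis.
\end{proposition}

\begin{proof}
We use induction on $q$. The claim is clear if $r=0$, so let $r>0$. Then $q>r$, since otherwise $E$ would be square and invertible and $\det(sE-F)$ would have a complex root. Because $\rank E=r$, the block $Z^1$ has $r$ columns and
\[
\col(E_{12},E')=Y^\top EZ^1\quad\text{is invertible.}
\]
Let $F_{11}$ have $\rho$ rows. The pencil $sE'-F'$ has size $(r-\rho)\times r$. It is controllable, because $[\,0\ \ sE'-F'\,]$ consists of rows of~\eqref{eq:step}. By induction, step~3 returns a chain basis $V'$, which has $\rho$ columns. As $K$ has $q-r-\rho$ columns, $V$ has $q-r$ columns. Moreover, $(sE-F)V=0$ by~\eqref{eq:step} and~\eqref{eq:back}.

Let $T'$ be the invertible matrix of all coefficient vectors of $V'$, and let $V'_{\rm hc}\in\R^{r\times\rho}$ consist of the leading ones. The highest coefficients in $(sE'-F')V'=0$ give $E'V'_{\rm hc}=0$. Since $\col(E_{12},E')V'_{\rm hc}$ has full column rank, the square matrix $E_{12}V'_{\rm hc}$ is invertible. So~\eqref{eq:back} raises the degree of each column of $V'$ by exactly one, and the coefficient vectors of $Z^\top V$ are, up to order, the columns of
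\[
\left[\begin{array}{cc|c}K&RE_{12}V'_{\rm hc}&*\\\hline 0&0&T'\end{array}\right].
\]
The square matrix $[\,K\ \ R\,]$ is invertible, because $F_{11}[\,K\ \ R\,]=[\,0\ \ I\,]$ and $K$ has full column rank. Hence both diagonal blocks are invertible.
\end{proof}

\subsection{From the chain basis to state and input coordinates}

Let Assumption~\ref{ass} hold. By Lemma~\ref{lem:deflated} and Proposition~\ref{prop:chain}, $N_1$ is a chain basis of the deflated pencil. Since $HN=(HZ_1)N_1$, the equivalence~\eqref{eq:equiv} shows that
\begin{equation}
\label{eq:key}
HN\ \text{is a chain basis of }\calP_L .
\end{equation}
In particular, $N$ has $m$ columns. By~\eqref{eq:PL}, the identity $\calP_LHN=0$ means that
\begin{equation}
\label{eq:XU}
HN=\col(X,U,sU,\dots,s^{L-1}U),\qquad sX=AX+BU,
\end{equation}
with $X\in\R[s]^{n\times m}$ and $U\in\R[s]^{m\times m}$. Column $j$ of $\col(X,U)$ is nonzero. Let $d_j$ be its degree, and let $\col(x_{jk},u_{jk})$, $0\le k\le d_j$, be its coefficient vectors. With $x_{j,-1}:=0$, comparing coefficients in $sX=AX+BU$ yields
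\begin{equation}
\label{eq:shift}
x_{j,d_j}=0,\qquad Ax_{jk}+Bu_{jk}=x_{j,k-1}\quad(0\le k\le d_j).
\end{equation}

\begin{lemma}
\label{lem:coordinates}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] The vectors $\col(x_{jk},u_{jk})$ with $0\le k\le d_j$ form a basis of $\R^{n+m}$, and the vectors $x_{jk}$ with $0\le k<d_j$ form a basis of $\R^n$.
\item[(ii)] The degrees $d_1,\dots,d_m$ are the controllability indices of $(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $x_{j,d_j}=0$, we have $u_{j,d_j}\ne0$. So column $j$ of $HN$ has degree $d_j+L-1$. Counting coefficient vectors in~\eqref{eq:key} gives $\sum_j(d_j+L)=n+Lm$, that is, $\sum_jd_j=n$. Projecting these vectors onto the first $n+m$ and the first $n$ coordinates shows that the two families span $\R^{n+m}$ and $\R^n$. They have $n+m$ and $n$ members, so they are bases.

(ii) We claim that $\calV_i$ is spanned by the $x_{jk}$ with $k\ge d_j-i$. For $i=0$ this holds by~\eqref{eq:shift}. Suppose that it holds for $i$. By~(i), the $m$ vectors $\col(x_{j,d_j},u_{j,d_j})=\col(0,u_{j,d_j})$ span $\{0\}\times\R^m$. Hence $\calV_i\times\R^m$ is spanned by the $\col(x_{jk},u_{jk})$ with $\max\{0,d_j-i\}\le k\le d_j$. The matrix $[\,A\ \ B\,]$ maps this space onto $\calV_{i+1}$ and these vectors to the $x_{j,k-1}$. This proves the claim for $i+1$. Now~(i) gives $\dim\calV_i=\sum_j\min\{i,d_j\}$, so the $d_j$ satisfy~\eqref{eq:indices}.
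\end{proof}

We number the controllability indices so that $\nu_j=d_j$.

\subsection{The image representation}

In the following theorem, the case $\sigma=L-1$ is~\cite[Thm.~4.1]{RSW} and the case $\sigma=0$ is~\cite[Cor.~4.2]{RSW}.

\begin{theorem}[Data-driven image representation]
\label{thm:main}
Let Assumption~\ref{ass} hold, and let $M$ be given by Algorithm~1 and~\eqref{eq:M}. Then $M\in\R[s]^{(p+m)\times m}$ has column degrees $\nu_1,\dots,\nu_m$, and $\rank M(\lambda)=m$ for all $\lambda\in\C$. For every integer $\sigma\ge0$,
\begin{equation}
\label{eq:main}
\begin{split}
&\B\cap\bigl(H^\sigma(\intv,\R^p)\times H^\sigma(\intv,\R^m)\bigr)\\
&\qquad=\bigl\{(\bar y,\bar u)\ \big|\ \col(\bar y,\bar u)=M(\ddt)h,\ \ h_j\in H^{\nu_j+\sigma}(\intv,\R),\ j=1,\dots,m\bigr\}.
\end{split}
\end{equation}
Each trajectory has exactly one latent variable $h$, and $h$ is a flat output of~\eqref{eq:sys}: it is a linear function of state and input, and these are linear functions of $h$ and its derivatives.
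\end{theorem}

\begin{proof}
By~\eqref{eq:factor} and~\eqref{eq:XU},
\begin{equation}
\label{eq:MXU}
M=\col(CX+DU,\ U).
\end{equation}
Since $u_{j,\nu_j}\neq0$, column $j$ of $M$ has degree $\nu_j$.

By Lemma~\ref{lem:coordinates}(i), the formula
\begin{equation}
\label{eq:z}
\begin{bmatrix}\bar x\\\bar u\end{bmatrix}
=\sum_{j=1}^m\sum_{k=0}^{\nu_j}z_{jk}\begin{bmatrix}x_{jk}\\u_{jk}\end{bmatrix}
\end{equation}
is a constant change of coordinates between $\col(\bar x,\bar u)\in L^2(\intv,\R^{n+m})$ and scalar functions $z_{jk}\in L^2(\intv,\R)$. From~\eqref{eq:shift} we obtain
\begin{equation}
\label{eq:chains}
\dot{\bar x}-A\bar x-B\bar u=\sum_{j=1}^m\sum_{k=0}^{\nu_j-1}\bigl(\dot z_{jk}-z_{j,k+1}\bigr)\,x_{jk}.
\end{equation}
The left-hand side is the zero distribution if and only if $\bar x$ is of class $H^1$ and solves the state equation a.e. The vectors on the right are linearly independent. So the right-hand side vanishes if and only if $z_{jk}=h_j^{(k)}$ for all $j$ and $0\le k\le\nu_j$, where $h_j:=z_{j0}$. Therefore the solutions of the state equation with $L^2$ input are exactly
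\[
\bar x=X(\ddt)h,\qquad\bar u=U(\ddt)h,\qquad h_j\in H^{\nu_j}(\intv,\R).
\]
Together with~\eqref{eq:MXU}, this proves flatness and~\eqref{eq:main} for $\sigma=0$. If $\bar u$ is of class $H^\sigma$, then so is $\bar x$, and hence so are all $z_{jk}=h_j^{(k)}$. Thus $h_j\in H^{\nu_j+\sigma}(\intv,\R)$. Conversely, such an $h$ gives $M(\ddt)h$ of class $H^\sigma$ by the column degrees. This proves~\eqref{eq:main} for all $\sigma$.

Finally, $(s\calE-\calF)N=0$ by~\eqref{eq:factor} and~\eqref{eq:key}. In view of~\eqref{eq:EF}, this says that $\Gamma N=JM$ with
\[
J(s):=\diag\bigl(\col(I_p,sI_p,\dots,s^{L-1}I_p),\ \col(I_m,sI_m,\dots,s^{L-1}I_m)\bigr).
\]
The coefficient vectors of $\Gamma N=\calS_LHN$ are linearly independent by~\eqref{eq:key}. Choose a constant matrix $W$ that maps the constant coefficient of column $j$ to the $j$th unit vector of $\R^m$, for each $j$, and all other coefficient vectors to zero. Then $WJ(s)M(s)=I_m$. Hence $\rank M(\lambda)=m$ for all $\lambda\in\C$, and $h=WJ(\ddt)\col(\bar y,\bar u)$ is unique.
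\end{proof}

The Kronecker structure~\cite[Thm.~3.3]{RSW} was not needed above, but the chain basis also provides it. Let $\calL_\varepsilon(s):=s[\,0\ \ I_\varepsilon\,]-[\,I_\varepsilon\ \ 0\,]$ be the right singular block of size $\varepsilon\times(\varepsilon+1)$.

\begin{corollary}[Kronecker structure]
\label{cor:kronecker}
Under Assumption~\ref{ass}, the data pencil is strictly equivalent to
\[
\diag\bigl(\calL_{\nu_1+L-1},\dots,\calL_{\nu_m+L-1},\ 0_{((L-1)p-n)\times(Lp-n)}\bigr).
\]
Thus its right minimal indices are the $\nu_j+L-1$ and $Lp-n$ zeros, its left minimal indices are $(L-1)p-n$ zeros, and it has no regular part.
\end{corollary}

\begin{proof}
Let $v_{jk}$, $0\le k\le\varepsilon_j:=\nu_j+L-1$, be the coefficient vectors of $HN$. Put $f_{jk}:=E_0v_{jk}$ and $f_{j,-1}:=0$. Comparing coefficients in $\calP_LHN=0$ gives $f_{j,\varepsilon_j}=0$ and
\[
\calP_L(s)v_{jk}=sf_{jk}-f_{j,k-1}.
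\]
Since $E_0$ is surjective, the $n+(L-1)m$ vectors $f_{jk}$ with $0\le k<\varepsilon_j$ span $\R^{n+(L-1)m}$, so they form a basis. In the bases $(v_{jk})$ and $(f_{jk})$, ordered by $j$ and then by decreasing $k$, the pencil $\calP_L$ is $\diag(\calL_{\varepsilon_1},\dots,\calL_{\varepsilon_m})$. Up to strict equivalence, the injective factor $\calS_{L-1}$ and the surjective factor $H$ in~\eqref{eq:factor} only add $(L-1)p-n$ zero rows and $Lp-n$ zero columns.
\end{proof}

\section{Comparison and illustration}
\label{sec:comparison}

\subsection{Comparison with the original proof}

Table~\ref{tab} lists the tools used at each stage. The two proofs share the factorization of Section~\ref{sec:pencil}. After that, the argument in~\cite{RSW} uses two rank properties of a minimal basis. Full rank at every complex point produces the latent variable as a distribution, and full rank of the leading coefficients then gives its regularity. Here the basis of coefficient vectors settles both points together, because $h_j,\dots,h_j^{(\nu_j)}$ are coordinates of the $L^2$ function $\col(\bar x,\bar u)$. The DAE is never solved, so the restriction to $H^{L-1}$ trajectories does not arise and need not be removed afterwards.

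\begin{table}[ht]
\caption{Tools used in the two proofs.}
\label{tab}
\centering\small
\begin{tabular}{p{0.23\linewidth}p{0.43\linewidth}p{0.24\linewidth}}
stage & in~\cite{RSW} & here\\
\midrule
rank of the data & quoted from~\cite{SFRW} & proved in Lemma~\ref{lem:factor}\\[3pt]
output of the staircase & Kronecker form, index formulas of~\cite{VD}, reconstruction results of~\cite{NVD} & Proposition~\ref{prop:chain}\\[3pt]
column degrees & criterion of~\cite{Forney}, minimal indices of the controllability pencil & Lemma~\ref{lem:coordinates}\\[3pt]
$H^{L-1}$ trajectories & fundamental lemma, unimodular completion, variation of constants & identity~\eqref{eq:chains}\\[3pt]
$L^2$ trajectories & second regularity argument, closedness of $\B$, density of smooth trajectories & identity~\eqref{eq:chains}\\
\end{tabular}
\end{table}

\subsection{Example}

Consider a unit mass with stiffness $\alpha$ and damping $\beta$, whose position and velocity are both measured:
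\[
\dot x_1=x_2,\qquad\dot x_2=-\alpha x_1-\beta x_2+u,\qquad y=x.
\]
Here $n=p=2$, $m=1$, $\nu_1=2$, and $\lag(\B)=1$. Take $L=3$ and an input that is persistently exciting of order~$5$. With $\chi(s)=s^2+\beta s+\alpha$, the polynomial kernel vectors of $\calP_3$ are the polynomial multiples of
\[
\col(1,s,\chi,s\chi,s^2\chi)=
\left[\begin{array}{ccc|cc}
1&0&0&0&0\\
0&1&0&0&0\\
\alpha&\beta&1&0&0\\\hline
0&\alpha&\beta&1&0\\
0&0&\alpha&\beta&1
\end{array}\right]
\begin{bmatrix}1\\s\\s^2\\s^3\\s^4\end{bmatrix}.
\]
Since $HN$ has degree $\nu_1+L-1=4$, it equals this vector up to a nonzero constant, which we normalize to one. The columns of the $5\times5$ matrix are its coefficient vectors. The upper left block is the change of coordinates~\eqref{eq:z}, which maps $\col(h,\dot h,\ddot h)$ to $\col(\bar x_1,\bar x_2,\bar u)$. Hence $M=\col(1,s,\chi)$, and the flat output is the position. By Corollary~\ref{cor:kronecker}, the $6\times9$ data pencil is strictly equivalent to $\diag(\calL_4,0_{2\times4})$.

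\begin{thebibliography}{99}

\bibitem{Brunovsky}
P.~Brunovsk\'y, \emph{A classification of linear controllable systems}, Kybernetika, 6 (1970), pp.~173--188.

\bibitem{EZW}
F.~A. Engeln, M.~Zag\'orowska, and J.-W. van Wingerden, \emph{Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators}, preprint, arXiv:2611.09530, 2026.

\bibitem{Forney}
G.~D. Forney, Jr., \emph{Minimal bases of rational vector spaces, with applications to multivariable linear systems}, SIAM J. Control, 13 (1975), pp.~493--520.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, Vol.~2, Chelsea, New York, 1959.

\bibitem{Kalman}
R.~E. Kalman, \emph{Kronecker invariants and feedback}, in Ordinary Differential Equations, L.~Weiss, ed., Academic Press, New York, 1972.

\bibitem{LMR}
V.~G. Lopez, M.~A. M\"uller, and P.~Rapisarda, \emph{An input-output continuous-time version of Willems' lemma}, IEEE Control Syst. Lett., 8 (2024), pp.~916--921.

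\bibitem{NVD}
V.~Noferini and P.~Van Dooren, \emph{On computing root polynomials and minimal bases of matrix pencils}, Linear Algebra Appl., 658 (2023), pp.~86--115.

\bibitem{OSWF}
A.~Othmane, P.~Schmitz, K.~Worthmann, and K.~Fla{\ss}kamp, \emph{A data-based image representation for continuous-time LTI systems}, preprint, arXiv:2601.21606, 2026.

\bibitem{RCW}
P.~Rapisarda, M.~K. Camlibel, and H.~J. van Waarde, \emph{A persistency of excitation condition for continuous-time systems}, IEEE Control Syst. Lett., 7 (2023), pp.~589--594.

\bibitem{RSW}
T.~Reis, P.~Schmitz, and K.~Worthmann, \emph{From data pencils to image representations of continuous-time LTI systems}, preprint, arXiv:2611.27276, 2026.

\bibitem{SFRW}
P.~Schmitz, T.~Faulwasser, P.~Rapisarda, and K.~Worthmann, \emph{A continuous-time fundamental lemma and its application in data-driven optimal control}, Systems Control Lett., 194 (2024), 105950.

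\bibitem{VD}
P.~Van Dooren, \emph{The computation of Kronecker's canonical form of a singular pencil}, Linear Algebra Appl., 27 (1979), pp.~103--140.

\bibitem{WRMD}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De Moor, \emph{A note on persistency of excitation}, Systems Control Lett., 54 (2005), pp.~325--329.

\end{thebibliography}
\end{document}
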